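# Online Symmetry-Projected Neural Collapse: Global Convergence without an Eigengap, and a Parity Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-Projected Neural Collapse (SP-NC) alternates between an adversary that updates skew-symmetric generators and a learner that contracts within-class residuals along them. The existing guarantee for this interaction is local: it assumes an eigengap, bounded drift, and a generator already close to the best response. We give a global analysis of the discrete alternating iteration in the free-feature model, without these assumptions. It covers any number of inner steps, any positive prototype penalty, and any number $K$ of generators without a diversity term, subject to one stability bound on each step size. From almost every initial state, prototype leakage tends to zero and all scatter orthogonal to the prototypes is removed, with one exception. If $K=1$ and the prototype span has odd codimension, a rank-one residue can survive. We bound its size and show that the bound is sharp for one inner step. Outside this case, convergence is geometric when the penalty dominates the initial scatter. The generators need not track the best response: the eigengap closes, and the operator can converge to one of full transverse rank. We also treat the cross-entropy term with a fixed classifier and give explicit rates for the hard-constraint flow.

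## 1 Introduction

Within-class variability collapse is the first component of Neural Collapse (Papyan et al., 2020). SP-NC (Anonymous, 2026; cited below as [SP]) induces it selectively. Its generators take a few warm-started ascent steps toward directions with large residual energy and small action on the class prototypes. The features then take one descent step on the resulting quadratic penalty.

Theorem 1 of [SP] proves contraction for a frozen operator. Its coupling result, Theorem 2, identifies the inner update for one generator as a power iteration. It then bounds the distance to the moving rank-two best response under gap, drift and angle conditions. Neither theorem determines the outcome of the alternation. Moreover, Appendix E of [SP] reports a successful run with a late relative eigengap of about $10^{-3}$ and a generator almost orthogonal to the best response.

We determine the outcome in the free-feature model of Theorems 1 and 2(ii) of [SP], with the operator produced by the finite-step adversary. The proof does not use tracking. Every orbit slows down, and its Laplacians and scatter converge up to rotation. Almost every orbit avoids linearly unstable limit points. The remaining limit points satisfy a second-order inequality, which reduces the problem to counting dimensions.

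The contributions are **(i) a global theorem:** vanishing leakage and complete transverse collapse from almost every initial state, with a geometric rate under a dominant penalty; **(ii) its boundary:** a parity obstruction with a sharp bound, and a proof that the earlier tracking hypotheses eventually fail; and **(iii) two extensions:** the cross-entropy term, and explicit rates under hard prototype protection. All proofs are in Appendix A.

## 2 Related work

The free-feature model is due to Mixon et al. (2022), and Zhu et al. (2021) analyzed its landscape. These works have no learned adversary. The closest work is [SP], from which we take the algorithm, its power-iteration form, and the spectrum of the inner problem. Theorem 2(iv) of [SP] observes that rotating the features can hide scatter from a frozen operator. Our exceptional case identifies when scatter can also hide from the moving one.

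The inner update is the rule of Oja (1982) on the space of skew matrices. Hardt & Price (2014) analyze noisy power iteration under a gap, and Allen-Zhu & Li (2017) and Gu et al. (2026) give gap-free guarantees for stochastic streams. For sequences fixed in advance, Garber (2023) bounds regret under common eigenvectors, Zheng (2026) shows that fixed steps can incur linear regret, and Buzaglo et al. (2026) obtain nearly optimal regret with a random step. These results do not cover SP-NC, whose matrices react to the iterate and lose their gap.

For descent–ascent, Jin et al. (2020) and Fiez & Ratliff (2020) relate local stability to Schur-complement conditions under timescale separation. Our inequality (11) has this form but holds at every admissible ratio of step sizes. Lipshutz & Lipshutz (2026) prove almost-everywhere convergence for a different min-max subspace model, in continuous time, with an eigengap and one specific timescale ratio.

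Avoidance of unstable fixed points is known for convergent orbits (Panageas & Piliouras, 2017; Lee et al., 2019), including for maps that are not diffeomorphisms (Muşat & Boumal, 2025). Our orbits might drift along a continuum of fixed points, so we prove the version we need, using the classical method of indefinite quadratic forms (Lewowicz, 1980). We also use the frozen-coefficient argument for slowly varying systems (Desoer, 1970) and a matrix-entropy potential in the spirit of Tsuda et al. (2005).

## 3 Method and Theory

### 3.1 Setup and objectives

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. There are $N$ free features in $\mathbb R^d$, with class means $\mu_1,\dots,\mu_C$ and residuals $\delta_i$. Put
$$P=\frac1C\sum_c\mu_c\mu_c^\top\ne0,\qquad \mathcal P=\operatorname{range}P,\qquad m=\dim\mathcal P^\perp .$$
Let $\sigma_P$ be the least positive eigenvalue of $P$, and let $Q$ be the orthogonal projector onto $\mathcal P^\perp$.

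Let the columns of $O\in\mathbb R^{N\times n}$, $n=N-C\ge1$, be an orthonormal basis of the vectors that sum to zero on each class. The residuals are then parameterized freely by $X=N^{-1/2}[\delta_1\cdots\delta_N]O\in\mathbb R^{d\times n}$. The within-class, transverse and penalized scatter matrices are
$$\Sigma=XX^\top,\qquad \Sigma_\perp=Q\Sigma Q,\qquad H=\Sigma-\alpha P .$$

Unit-norm generators $L_1,\dots,L_K\in\mathfrak{so}(d)$ define $\Delta_k=L_k^\top L_k$ and $\bar\Delta=K^{-1}\sum_k\Delta_k$. Generator $k$ ascends $\operatorname{Tr}(\Delta_kH)$, and the features descend $\frac12\operatorname{Tr}(\bar\Delta\Sigma)$. This descent leaves the class means unchanged. We set the diversity weight to zero. That term is absent when $K=1$, the case of Theorem 2 of [SP].

### 3.2 The alternating iteration

For symmetric $M$, define $\mathcal T_ML=\frac12(ML+LM)$ on $\mathfrak{so}(d)$. Let $\gamma=8\eta_G>0$, where $\eta_G$ is the generator learning rate. By Theorem 2(i) of [SP], full-batch SP-NC with $S$ inner steps and outer step $s$ is
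$$\mathcal A_t=I+\gamma\mathcal T_{H_t},\qquad L_{k,t+1}=\frac{\mathcal A_t^SL_{k,t}}{|\mathcal A_t^SL_{k,t}|},\qquad X_{t+1}=(I-s\bar\Delta_{t+1})X_t. \tag{1}$$
Our standing assumptions for this iteration are
$$m\ge2,\qquad \alpha>0,\qquad 0<s<2,\qquad \gamma\alpha\|P\|<1. \tag{2}$$
The last two make both update operators positive definite. None involves the residuals or the generators. "Almost every" refers to the product of surface measure for the generators and Lebesgue measure for $X_0$.

### 3.3 Global coupling of the two players

Call the configuration *exceptional* if $K=1$ and $m$ is odd. Put $S_*=\sum_{j=0}^{S-1}(1-\gamma\alpha\|P\|)^j\in[1,S]$.

**Theorem 1 (Global transverse collapse).** *Assume (2), and let $K,S\ge1$. For almost every initial state, iteration (1) has the following properties.*

*(i) Leakage is summable: $\sum_t\sum_{k,c}|L_{k,t}\mu_c|^2<\infty$.*

*(ii) If the configuration is not exceptional, then $\Sigma_{\perp,t}\to0$.*

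*(iii) If it is exceptional, all eigenvalues of $\Sigma_{\perp,t}$ other than the largest tend to zero, and*
$$\lim_{t\to\infty}\operatorname{Tr}\Sigma_{\perp,t}\le\frac{2s}{\gamma S_*(m-1-s)}. \tag{3}$$

*(iv) If it is not exceptional and $\alpha\sigma_P\ge2\|\Sigma_0\|$, then the generators and $X_t$ converge geometrically to a fixed point. The constants may depend on the initial state.*

At a fixed representation, [SP] bounds leakage by inverse powers of $\alpha$. Part (i) shows that the alternation drives it to zero at finite $\alpha$. Part (ii) shows that a single moving generator can remove all transverse scatter, although a frozen rank-two best response removes only one plane. A null set must be excluded: any state with $L_kP=0$ and $L_kX=0$ for all $k$ is fixed, however large $\Sigma_\perp$ is.

### 3.4 The parity obstruction

A skew matrix on an odd-dimensional space has a kernel. Small residuals can turn into that kernel faster than the adversary moves it away.

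**Proposition 1 (A residue survives on an open set).** *Assume (2) and an exceptional configuration. Let $0<\sigma<\alpha\sigma_P$ satisfy*
$$\Big(1+\frac{\gamma\sigma}2\Big)^S\Big(1-\frac s{m-1}\Big)<1. \tag{4}$$
*For each $\epsilon>0$, a nonempty open set of initial states has convergent orbits with $|\lim_t\operatorname{Tr}\Sigma_{\perp,t}-\sigma|<\epsilon$.*

Since (4) holds for small $\sigma$, almost-everywhere collapse holds *if and only if* the configuration is not exceptional. For $S=1$, condition (4) says exactly that $\sigma$ is below the right side of (3). That bound is therefore sharp whenever it is at most $\alpha\sigma_P$, which is compatible with (2) for large $m$.

### 3.5 Collapse without tracking

**Corollary 1 (The gap closes).** *Assume (2), $m\ge3$, and a non-exceptional configuration. For almost every initial state, the second and third largest eigenvalues of $H_t$ tend to zero. If also $\Sigma_0\succ0$ and $\alpha\sigma_P\ge2\|\Sigma_0\|$, then*
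$$\ker\bar\Delta_\infty=\operatorname{range}\Sigma_\infty=\mathcal P .$$

Theorem 2(iii) of [SP] requires $\sqrt2\rho_t^S<1$, where $\rho_t$ is the ratio of the two largest eigenvalues of $\mathcal A_t$. Here $\rho_t\to1$, so this hypothesis eventually fails for every fixed $S$. Under the additional conditions, the operator tends to rank $m$ rather than rank two. Contraction is still selective, since every direction in the prototype span retains positive variance.

### 3.6 Adding cross-entropy

Fix the prototypes and an affine classifier whose weight matrix satisfies $WQ=0$, as in Theorem 2(ii) and (iv) of [SP]. Let $\ell(X)$ be the mean cross-entropy as a function of the residuals. Replace the outer step in (1) by
$$X_{t+1}=X_t-s\bar\Delta_{t+1}X_t-\beta\nabla\ell(X_t),\qquad \beta>0. \tag{5}$$

**Theorem 2 (Collapse under both outer terms).** *Assume (2) and $s+\beta\|W\|^2<2$. Conclusions (i)–(iv) of Theorem 1 hold for (5) from almost every initial state that satisfies, for some $\kappa>0$,*
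$$|L_{k,0}-QL_{k,0}Q|\le\kappa|QL_{k,0}Q|\ \text{ for all }k,\qquad \alpha\sigma_P\ge\frac{(1+\kappa)^2}{2\kappa}\operatorname{Tr}\Sigma_0. \tag{6}$$

Condition (6) does not refer to a best response. For $\kappa=1$ its first part reads $|QL_{k,0}Q|^2\ge\frac12$. For a uniformly random generator, the mean of $|QL_{k,0}Q|^2$ is $m(m-1)/(d(d-1))$, about $0.71$ when $d=64$ and $m=54$.

### 3.7 Explicit rates under hard prototype protection

If the generators are constrained to satisfy $L_kP=0$, they and $QX$ evolve autonomously. The corresponding flow is
$$\dot L_k=\gamma(\mathcal T_{\Sigma_\perp}L_k-q_kL_k),\qquad q_k=\operatorname{Tr}(\Delta_k\Sigma_\perp),\qquad \dot X=-s\bar\Delta X, \tag{7}$$
with arbitrary $\gamma,s>0$.

**Proposition 2 (Rates for a moving operator).** *Suppose $\bar\Delta(0)\succeq\delta_0Q$ with $\delta_0>0$. For every $X(0)$, with $\tau=\operatorname{Tr}\Sigma_\perp(0)$, and every $t>0$,*
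$$\operatorname{Tr}\Sigma_\perp(t)\le\tau\exp\!\big(-2s\delta_0e^{-\gamma K\tau/s}\,t\big),\qquad |\Sigma_\perp(t)|^2\le\frac1t\Big(\frac{\tau\log(1/\delta_0)}\gamma+\frac{K\tau^2}{2s}\Big).$$
*Conversely, if $\Sigma_\perp(0)=\tau Q/m$, then every schedule of positive-semidefinite trace-one operators on $\mathcal P^\perp$ in place of $\bar\Delta(t)$ leaves $|\Sigma_\perp(t)|^2\ge\tau^2/(4est)$ at $t=m/(4s)$.*

Generic constrained generators admit such a $\delta_0$ exactly when the configuration is not exceptional. For $K=1$ and $\gamma\tau\ge s\log(1/\delta_0)$, the second bound is within an absolute constant of the best dimension-free guarantee for any such schedule, including exact best responses.

## 4 Scope

Theorem 2(iii) of [SP] is conditional but allows any source of drift. Our results are global but concern full-batch free features with fixed prototypes. They do not cover parameterized networks, minibatch noise, a trained classifier, or a positive diversity weight. Corollary 1 agrees qualitatively with the small gaps and large angles reported in [SP], but it is not a theorem about those runs. For the discrete iteration we prove a rate only under a dominant penalty, and its constants are not explicit.

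## 5 Conclusion

With free features, SP-NC removes transverse scatter without an eigengap and without following the best response. For almost every initial state, the only obstruction is the kernel of a single skew generator in odd dimension. A second generator or one more feature coordinate removes it.

## A Proofs

### A.1 Conventions and preliminary lemmas

Write $\operatorname{sk}M=\frac12(M-M^\top)$, so that $\mathcal T_ML=\operatorname{sk}(LM)$ for symmetric $M$. We use the following elementary facts (see Lemmas 1 and 4 of [SP]).

- If $M$ has orthonormal eigenvectors $w_a$ with eigenvalues $\lambda_a$, then $\mathcal T_M$ is self-adjoint, with eigenvalue $\frac12(\lambda_a+\lambda_b)$ on $w_aw_b^\top-w_bw_a^\top$ for $a<b$.
- Hence $\ker\mathcal T_P=\mathfrak{so}(\mathcal P^\perp):=\{L:L=QLQ\}$, and $\mathcal T_P\succeq\sigma_P/2$ on its orthogonal complement. Also $\mathcal A\succeq1-\gamma\alpha\|P\|>0$.
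- $\langle L,\mathcal T_\Sigma L\rangle=|LX|^2$, and $0\preceq\Delta_k\preceq\frac12I$.

We also use one result from invariant theory: two tuples of real symmetric matrices whose corresponding words all have equal traces are simultaneously orthogonally similar. This holds because these traces generate the polynomial orthogonal invariants (Procesi, 1976), and such invariants separate the orbits of a compact group.

Let $z_t=(L_{1,t},\dots,L_{K,t},X_t)$, and write (1) as $z_{t+1}=F(z_t)$. Constants in $O(\cdot)$ may depend on the orbit.

**Lemma 1 (Square-summable defect).** *Every orbit is bounded. There are eigenvalues $\nu_1,\dots,\nu_K$ of $\mathcal T_P$ such that*
$$\varepsilon(z):=\sum_k\big(|L_kX|+|\mathcal T_PL_k-\nu_kL_k|\big)$$
*satisfies $\sum_t\varepsilon(z_t)^2<\infty$.*

*Proof.* Since $0\preceq s\bar\Delta\preceq I$, we have $\|X_{t+1}\|\le\|X_t\|$ and
$$|X_{t+1}|^2\le|X_t|^2-\frac sK\sum_k|L_{k,t+1}X_t|^2 .$$
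Thus $L_{k,t+1}X_t$ is square summable. So is $X_{t+1}-X_t$, and therefore so is $L_{k,t}X_t$.

Fix $k$ and omit it. For a unit $L$, put $m_j=\langle L,\mathcal A^jL\rangle$. One inner step changes the Rayleigh quotient of $\mathcal A\succ0$ from $m_1$ to
$$\frac{m_3}{m_2}\ge\frac{m_2}{m_1}=m_1+\frac{|\mathcal AL-m_1L|^2}{m_1},$$
where the inequality is Cauchy–Schwarz. The outer step lowers $\langle L,\mathcal T_HL\rangle$ by at most $|L_{t+1}X_t|^2$. Hence $f_t=\langle L_t,\mathcal T_{H_t}L_t\rangle$ satisfies, for some $c>0$,
$$f_{t+1}\ge f_t+c\,|\mathcal T_{H_t}L_t-f_tL_t|^2-|L_{t+1}X_t|^2 .$$
As $f_t$ is bounded, it converges and the middle terms are summable.

Since $\mathcal T_\Sigma L=\operatorname{sk}(LXX^\top)$, the sequence $\mathcal T_PL_t+(f_t/\alpha)L_t$ is square summable. So $\nu=-\lim f_t/\alpha$ is an eigenvalue of $\mathcal T_P$. For large $t$ the other eigenvalues stay away from $-f_t/\alpha$. The component of $L_t$ orthogonal to the $\nu$-eigenspace is therefore square summable. □

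Put $\varepsilon_t=\varepsilon(z_t)$ and $a_k=1-\gamma\alpha\nu_k>0$. An iteration consists of $S$ inner *moves* and one outer move.

**Lemma 2 (Convergence up to rotation).** *Along every orbit, $z_{t+1}-z_t=O(\varepsilon_t)$, and the trace of every word in $\Delta_1,\dots,\Delta_K,P,\Sigma$ converges. Every limit point is a fixed point with $L_kX=0$ and $\mathcal T_PL_k=\nu_kL_k$. The tuples $(\Delta_1,\dots,\Delta_K,P,\Sigma)$ at any two limit points are simultaneously orthogonally similar.*

*Proof. Step 1 (one move).* Omit $k$, and put $E=(\mathcal T_P-\nu)L$. The component $L'$ of $L$ orthogonal to the $\nu$-eigenspace is $O(\varepsilon)$, and $E=(\mathcal T_P-\nu)L'$. We have $\mathcal AL=aL+\gamma(\mathcal T_\Sigma L-\alpha E)$. Both $\langle L,\mathcal T_\Sigma L\rangle$ and $\langle L,E\rangle=\langle L',E\rangle$ are $O(\varepsilon^2)$. So $|\mathcal AL|=a+O(\varepsilon^2)$, and an inner move changes $L$ by
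$$\delta L=\frac\gamma a(\mathcal T_\Sigma L-\alpha E)+O(\varepsilon^2). \tag{8}$$
An outer move changes $X$ by $-s\bar\Delta X=O(\varepsilon)$. Since $\varepsilon$ is Lipschitz on bounded sets, all moves and all intermediate defects in iteration $t$ are $O(\varepsilon_t)$.

*Step 2 (mixed words).* From $L_kP=(2\nu_kI-P)L_k+O(\varepsilon)$ we get $[\Delta_k,P]=O(\varepsilon)$. We also get $L_kwX=O(\varepsilon)$ for every $k$ and every word $w$, by induction on its length. Indeed, a leading $P$ can be moved past $L_k$, a leading $\Delta_l$ exposes a factor $L_lw'X$ with $w'$ shorter, and a leading $\Sigma$ exposes $L_kX$. Consequently a word containing both $\Sigma$ and some $\Delta_k$ has trace
$$\operatorname{Tr}(\Sigma w_1\Delta_kw_2)=\langle L_kw_1^\top X,L_kw_2X\rangle=O(\varepsilon^2),$$
which tends to zero.

*Step 3 (words in $\Sigma$ and $P$).* These change only in outer moves, where $\delta\Sigma=-s(\bar\Delta\Sigma+\Sigma\bar\Delta)+O(\varepsilon^2)=O(\varepsilon)$. By Step 2, their traces change by $O(\varepsilon^2)$.

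*Step 4 (words in the $\Delta_k$ and $P$).* These change only in inner moves. Up to $O(\varepsilon^2)$, the change of the trace is a sum over generators of terms $\langle\delta L,\mathcal T_GL\rangle$, where $G$ is a symmetric matrix that is a polynomial in the $\Delta_l$ and $P$. The two parts of (8) contribute multiples of
$$\langle\mathcal T_\Sigma L,\mathcal T_GL\rangle=\tfrac12\langle LX,GLX+LGX\rangle,$$
$$\langle E,\mathcal T_GL\rangle=\big\langle L',\ \mathcal T_GE+\tfrac14([P,G]L-L[P,G])\big\rangle .$$
Both are $O(\varepsilon^2)$ by Step 2.

By Lemma 1, all traces converge. The remaining claims follow from $\varepsilon_t\to0$ and the cited trace criterion. □

### A.2 The Jacobian at a limit point

Extend $F$ to $\Omega=(\mathfrak{so}(d)\setminus\{0\})^K\times\mathbb R^{d\times n}$ by applying (1) to the normalized generators and then restoring their original norms. In polar coordinates the extension is the identity on the radii.

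At a limit point, define
$$\mathcal A_k=\mathcal A/a_k,\qquad \mathcal G_k=\frac\gamma{a_k}\sum_{j=0}^{S-1}\mathcal A_k^j\succ0,\qquad \mathcal C_kY=\operatorname{sk}(L_kYX^\top).$$
The adjoint of $\mathcal C_k$ is $\mathcal C_k^*B=L_k^\top BX$.

**Lemma 3.** *At a limit point, $J=DF$ maps $((B_k)_k,Y)$ to*
$$B_k^+=\mathcal A_k^SB_k+\mathcal G_k\mathcal C_kY,\qquad Y^+=(I-s\bar\Delta)Y-\frac sK\sum_k\mathcal C_k^*B_k^+ . \tag{9}$$
*Its characteristic polynomial is the same at all limit points of one orbit.*

*Proof.* Since $L_kX=0$, the variation of $\mathcal AL_k$ is $\mathcal AB_k+\gamma\mathcal C_kY$. If $B_k\perp L_k$, this variation is orthogonal to $L_k$, so normalization divides it by $a_k$. Iterating $S$ times gives the first formula. It also holds in the radial direction, because $\mathcal A_kL_k=L_k$. The variation of $\Delta_kX$ is $\Delta_kY+L_k^\top B_kX$, which gives the second formula.

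For large $\zeta$, a block row operation and a Schur complement give
$$\det(\zeta-J)=\prod_k\det(\zeta-\mathcal A_k^S)\cdot\det\Big(\zeta-1+s\bar\Delta+\frac{s\zeta}K\sum_k\mathcal C_k^*(\zeta-\mathcal A_k^S)^{-1}\mathcal G_k\mathcal C_k\Big),$$
where the last operator acts on $Y\in\mathbb R^{d\times n}$. The first product depends only on $\zeta$, the $\nu_k$ and the spectrum of $H$. The operator $(\zeta-\mathcal A_k^S)^{-1}\mathcal G_k$ is a polynomial in $\mathcal T_H$ with coefficients determined by the same data.

At a limit point, $L_kH^jX=0$ and $HL_k=\alpha L_k(P-2\nu_kI)$. The $k$th summand is therefore a linear combination, with coefficients common to all limit points, of the maps
$$Y\mapsto\mathcal C_k^*\operatorname{sk}(H^iL_kYX^\top H^j)=\tfrac12\alpha^i\Delta_k(P-2\nu_kI)^i\,Y\,X^\top H^jX .$$
By Lemma 2, the tuples at two limit points are conjugate by an orthogonal matrix $O_1$. Since $X'X'^\top=O_1XX^\top O_1^\top$, we have $X'=O_1XO_2$ for some orthogonal $O_2$. The isometry $Y\mapsto O_1YO_2$ intertwines all the displayed maps and left multiplication by $\bar\Delta$. The determinants therefore agree. □

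### A.3 Avoidance without convergence

**Lemma 4.** *Let $\Omega$ be an open subset of a Euclidean space. Let $F:\Omega\to\Omega$ be $C^1$, with preimages of null sets null. For $\rho>1$, let $\Omega_\rho$ be the open set where $DF$ has no eigenvalue of modulus $\rho$ and at least one of larger modulus. Then the following initial points form a null set: those whose orbit is relatively compact in $\Omega$, satisfies $z_{t+1}-z_t\to0$, and has all its limit points in a single $\Omega_\rho$.*

*Proof.* By compactness of the limit set, we may take $\rho$ rational. For $z\in\Omega_\rho$, let $\Pi_u$ and $\Pi_s$ be the spectral projectors of $J_z=DF(z)/\rho$ outside and inside the unit circle. Define
$$q_z(v)=\sum_{j\ge1}|J_z^{-j}\Pi_uv|^2-\sum_{j\ge0}|J_z^j\Pi_sv|^2,$$
with inverses taken on the range of $\Pi_u$. The series converge locally uniformly, so $q_z$ is continuous in $z$. It is positive in some direction, and
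$$q_z(J_zv)-q_z(v)=|\Pi_uv|^2+|\Pi_sv|^2\ge\tfrac12|v|^2 .$$
Fix a compact $\mathcal K\subset\Omega_\rho$. By uniform continuity, there is $r>0$ such that
$$q_{F(z)}\big(F(z+v)-F(z)\big)\ge\rho^2q_z(v)+\tfrac14|v|^2 \tag{10}$$
whenever $z,F(z)\in\mathcal K$, $|F(z)-z|\le r$ and $|v|\le r$. Next choose $0<\eta\le r/4$ so that $|q_{\tilde z}(\tilde v)-q_z(v)|<r^2/16$ whenever $z,\tilde z\in\mathcal K$, $|\tilde z-z|\le\eta$, $|v|\le r$ and $|\tilde v-v|\le2\eta$.

Let $\mathcal B$ be the closed set of points whose whole forward orbit lies in $\mathcal K$ and has increments at most $\eta$. Take $z_0,z_0'\in\mathcal B$ and put $v_t=z_t'-z_t$. Suppose that $|v_0|<r/2$ and $q_{z_0}(v_0)>0$.

By (10), $q_{z_t}(v_t)$ grows geometrically while $|v_t|\le r$. So there is a first $t$ with $|v_t|\ge r/2$. At that time $|v_t|\le r/2+2\eta\le r$ and $q_{z_t}(v_t)>0$. Then (10) gives an increase of at least $r^2/16$ in the next step, contradicting the choice of $\eta$.

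Each point of $\mathcal K$ has a neighborhood of diameter below $r/2$ on which some fixed direction is positive for every $q_z$. In that neighborhood, each line in this direction meets $\mathcal B$ at most once. By Fubini's theorem, $\mathcal B$ is null.

Finally, exhaust each $\Omega_\rho$ by the interiors of an increasing sequence of compact sets. Every orbit in the statement eventually enters one of the countably many resulting sets $\mathcal B$, and their iterated preimages are null. □

### A.4 Proof of Theorem 1(i)–(iii)

*Step 1 (stability of limit points).* The extended map $F$ is real analytic on $\Omega$, which is connected because $d\ge3$. At $X=0$ its Jacobian is block diagonal and invertible, since $\mathcal A$ and $I-s\bar\Delta$ are invertible. Thus $\det DF$ vanishes only on a null set. Off that set $F$ is a local diffeomorphism, so preimages of null sets are null.

Suppose one limit point of an orbit has spectral radius above one. By Lemma 3, all its limit points lie in a single $\Omega_\rho$. By Lemmas 2 and 4, this happens only on a null subset of $\Omega$. The property does not depend on the radii, so it is also null on the product of unit spheres with $\mathbb R^{d\times n}$. From now on we fix an orbit outside this set and any one of its limit points.

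*Step 2 (a second-order inequality).* For real $\zeta>1$, eliminate $Y$ from the eigenvalue equation for (9) and multiply the $k$th equation by $\mathcal G_k^{-1}$. The result is $\Lambda_\zeta B=0$, where $\Lambda_\zeta$ is self-adjoint on $\mathfrak{so}(d)^K$. Using $\mathcal G_k^{-1}(\mathcal A_k^S-I)=\mathcal T_H+\alpha\nu_k$, and writing $c_B=\sum_kL_k^\top B_kX$, its quadratic form is
$$\begin{aligned}\langle B,\Lambda_\zeta B\rangle={}&\sum_k\Big(|B_kX|^2-\alpha\langle B_k,(\mathcal T_P-\nu_k)B_k\rangle-(\zeta-1)\langle B_k,\mathcal G_k^{-1}B_k\rangle\Big)\\&-\frac{s\zeta}K\big\langle c_B,(\zeta-1+s\bar\Delta)^{-1}c_B\big\rangle .\end{aligned}$$
This form is negative definite for large $\zeta$. It is nonsingular for every $\zeta>1$, because $J$ has no eigenvalue there. By continuity it is negative definite for all $\zeta>1$.

The columns of $c_B$ lie in the range of $\bar\Delta$. As $\zeta\downarrow1$, the last term therefore tends to $-\langle c_B,(K\bar\Delta)^\dagger c_B\rangle$. By the least-squares formula,
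$$\min_Y\sum_k|B_kX+L_kY|^2\le\alpha\sum_k\langle B_k,(\mathcal T_P-\nu_k)B_k\rangle\qquad\text{for all }B\in\mathfrak{so}(d)^K. \tag{11}$$

*Step 3 (leakage).* Since $m\ge2$, we can take one $B_k$ nonzero in $\mathfrak{so}(\mathcal P^\perp)$ and the others zero. The right side of (11) is then $-\alpha\nu_k|B_k|^2$. As $\nu_k\ge0$, this forces $\nu_k=0$. Along the orbit, it follows that
$$C^{-1}\sum_c|L_{k,t}\mu_c|^2=\langle L_{k,t},\mathcal T_PL_{k,t}\rangle=O(\varepsilon_t^2),$$
which proves (i). At the limit point, $L_k\in\mathfrak{so}(\mathcal P^\perp)$.

*Step 4 (dimension count).* Suppose $x=QXy\ne0$ for some $y\in\mathbb R^n$. For any $B_1,\dots,B_K\in\mathfrak{so}(\mathcal P^\perp)$, inequality (11) gives a $Y$ with $B_kX=-L_kY$ for all $k$. Hence $(B_kx)_k$ lies in the range of the map $w\mapsto(L_kw)_k$.

The tuples $(B_kx)_k$ fill $(\mathcal P^\perp\cap x^\perp)^K$. The kernel of the map is $\ker\bar\Delta$, which contains $\mathcal P\oplus\operatorname{range}(QX)$. Therefore
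$$K(m-1)\le\operatorname{rank}\bar\Delta\le m-\operatorname{rank}(QX).$$
This forces $K=1$, $\operatorname{rank}(QX)=1$ and $\operatorname{rank}L_1=m-1$. Skew matrices have even rank, so $m$ is odd. In a non-exceptional configuration, every limit point thus has $QX=0$. This proves (ii).

*Step 5 (size of the residue).* The eigenvalues of $\Sigma_{\perp,t}$ converge by Lemma 2, since $Q$ is a polynomial in $P$. By Step 4, at most one limit is nonzero. Suppose there is one, and call it $\sigma$.

Let the unit vector $v$ span $\operatorname{range}(QX)$. The matrix $\Delta_1$ has trace one and rank $m-1$, so it has a unit eigenvector $u$ with eigenvalue $\delta\in(0,1/(m-1)]$. Put $h=s\delta<1$ and $B=uv^\top-vu^\top$.

Then $BX=uv^\top X$ has squared norm $\sigma$. The matrix $c_B$ has squared norm $\delta\sigma$, and its columns lie in the $\delta$-eigenspace of $\Delta_1$. So
$$0>\frac{\langle B,\Lambda_\zeta B\rangle}{\zeta-1}=\frac{\sigma(1-h)}{\zeta-1+h}-\langle B,\mathcal G_1^{-1}B\rangle .$$
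We have $\mathcal G_1\succeq\gamma S_*$ and $|B|^2=2$. Letting $\zeta\downarrow1$ gives $\sigma\le2h/(\gamma S_*(1-h))$. Since $h\le s/(m-1)$, this implies (3). □

### A.5 Proof of Theorem 1(iv)

We know that all $\nu_k=0$ and that $QX_t\to0$. Put $\mathcal E_t=\sum_{u\ge t}\varepsilon_u^2$. It suffices to prove
$$\mathcal E_t=O(\varepsilon_t^2). \tag{12}$$
Indeed, $\varepsilon_t^2=\mathcal E_t-\mathcal E_{t+1}$, so (12) makes $\mathcal E_t$ decay geometrically, and the increments of $z_t$ are $O(\varepsilon_t)$. The proof must allow the limiting operator to be singular on $\mathcal P^\perp$. Below, $\varepsilon=\varepsilon_t$, and $o(\cdot)$ refers to $t\to\infty$.

*Step 1 (block equations).* In the decomposition $\mathcal P^\perp\oplus\mathcal P$, write
$$L_k=\begin{pmatrix}A_k&B_k\\-B_k^\top&D_k\end{pmatrix},\qquad X=\begin{pmatrix}U\\V\end{pmatrix},\qquad T=\alpha P|_{\mathcal P}-VV^\top,\qquad R_k=A_kU+B_kV .$$
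In this subsection $B_k$ denotes the off-diagonal block. The defect $\varepsilon$ is comparable to $\sum_k(|A_kU|+|B_k|+|D_k|)$. Since $\|\Sigma_t\|\le\alpha\sigma_P/2$,
$$VV^\top\preceq\tfrac12\alpha\sigma_PI\preceq T\prec\gamma^{-1}I .$$
By (8) and $U\to0$, an inner move gives
$$\begin{aligned}\delta A_k&=\gamma\operatorname{sk}(R_kU^\top)+O(\varepsilon^2)=o(\varepsilon),\\ \delta B_k&=\tfrac\gamma2(A_kUV^\top-B_kT)+o(\varepsilon),\\ \delta D_k&=-\gamma\mathcal T_TD_k+o(\varepsilon).\end{aligned}\tag{13}$$
An outer move gives $\delta U=-\frac sK\sum_kA_k^\top R_k+O(\varepsilon^2)$ and $\delta V=O(\varepsilon^2)$. In particular, $V$ and $T$ converge.

Let $\Gamma=K^{-1}\sum_kA_k^\top A_k$. Its eigenvalues converge by Lemma 2, because $\bar\Delta=\Gamma\oplus0+O(\varepsilon)$. Let $Z$ be its spectral projector for the eigenvalues that tend to zero, with $Z=0$ if there are none. For large $t$ the other eigenvalues exceed some $\delta_1>0$. Thus $Z$ and $\operatorname{Tr}(\Gamma Z)$ are smooth functions of $\Gamma$ near the tail of the orbit, with bounded derivatives. We have $A_kZ\to0$, and $\delta Z=o(\varepsilon)$ in each move.

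Put $G_k=A_kZU$ and $U_1=(I-Z)U$. Since $\sum_k|A_kU|^2=\sum_k|G_k|^2+K\langle U_1,\Gamma U_1\rangle$,
$$\varepsilon^2\asymp|U_1|^2+\sum_k\big(|G_k|^2+|B_k|^2+|D_k|^2\big). \tag{14}$$

*Step 2 (directions where the operator stays positive).* We claim that
$$\sum_{u\ge t}|U_{1,u}|^2\le O(\varepsilon_t^2)+o(\mathcal E_t). \tag{15}$$
Let $M=K^{-1}\sum_kA_k^\top B_k$ and $\hat\Gamma=\Gamma(I-Z)+\frac12Z$, so that $\delta_1I\preceq\hat\Gamma\preceq\frac12I$. Both $ZM$ and $\Gamma ZU=K^{-1}\sum_k(A_kZ)^\top G_k$ are $o(\varepsilon)$. Over one iteration, (13) and the outer move therefore give
$$M^+=M+(\hat\Gamma U_1V^\top-MT)\Theta+o(\varepsilon),\qquad U_1^+=U_1-s(\hat\Gamma U_1+M^+V)+o(\varepsilon),$$
where $\Theta=\frac\gamma2\sum_{j=0}^{S-1}(I-\gamma T/2)^j$. We may replace $V$ and $T$ by their limits here. With $\xi=(M,U_1)=O(\varepsilon)$, write this system as $\xi_{t+1}=\mathcal L(\hat\Gamma_t)\xi_t+o(\varepsilon_t)$.

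We show that $\mathcal L(\hat\Gamma)$ has spectral radius below one. Diagonalize $\hat\Gamma$. For an eigenvalue $\delta$, write the corresponding rows of $M$ and $U_1$ as $\delta\cdot b$ and $w$, and put $h=s\delta\in(0,1)$. These rows obey
$$b^+=b+(wV^\top-bT)\Theta,\qquad w^+=(1-h)w-hb^+V .$$
Suppose $(b,w)$ is a complex eigenvector with eigenvalue $\zeta$, where $|\zeta|\ge1$. Then $w=-h\zeta\,bV/(\zeta-1+h)$, so $b\ne0$. Normalize $b\Theta^{-1}b^*=1$, and put $\theta=bTb^*$ and $\omega=|bV|^2$.

Since $T\Theta=I-(I-\gamma T/2)^S$, we have $0\prec T\prec\Theta^{-1}$. Hence $0<\theta<1$, and $0\le\omega\le\theta$. Multiplying the first equation on the right by $\Theta^{-1}b^*$ shows that $\zeta$ is a root of
$$\chi(\zeta)=(\zeta-1+\theta)(\zeta-1+h)+h\omega\zeta .$$
But $0<\chi(0)<1$, $\chi(1)>0$, and $\chi(-1)=(2-\theta)(2-h)-h\omega>0$. Both roots of such a monic real quadratic lie in the open unit disc, a contradiction.

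By compactness, the powers of $\mathcal L(\hat\Gamma)$ decay geometrically, uniformly over $\delta_1I\preceq\hat\Gamma\preceq\frac12I$. The quadratic forms $\mathcal N_t(\xi)=\sum_{j\ge0}|\mathcal L(\hat\Gamma_t)^j\xi|^2$ are thus uniformly bounded. They satisfy $\mathcal N_{t+1}-\mathcal N_t\to0$, because $\hat\Gamma_{t+1}-\hat\Gamma_t\to0$. It follows that
$$\mathcal N_{t+1}(\xi_{t+1})\le\mathcal N_t(\xi_t)-|\xi_t|^2+o(\varepsilon_t^2).$$
Summing proves (15).

*Step 3 (directions where the operator vanishes).* Write $\langle\cdot,\cdot\rangle_Z=\langle(I+Z)\,\cdot,\cdot\rangle$, and define a function of the generators alone:
$$\Psi=K\operatorname{Tr}(\Gamma Z)-\sum_k\big(|B_k|_Z^2+|D_k|^2\big).$$
Then $\Psi_t\to0$ and $\Psi_t\ge-O(\varepsilon_t^2)$.

Consider one inner move, and let $\approx$ denote equality up to $O(|U_1|\varepsilon)+o(\varepsilon^2)$. By (13) and skew symmetry of $A_k$,
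$$\begin{aligned}\delta\big(K\operatorname{Tr}(\Gamma Z)\big)&\approx2\sum_k\langle A_kZ,\delta A_k\rangle\approx\gamma\sum_k\langle A_kZU+ZA_kU,R_k\rangle\approx\gamma\sum_k\langle G_k,G_k+B_kV\rangle_Z,\\ \delta|B_k|_Z^2&\approx\gamma\langle B_k,G_kV^\top-B_kT\rangle_Z+\tfrac{\gamma^2}4|G_kV^\top-B_kT|_Z^2 .\end{aligned}$$
The terms $\gamma\langle G_k,B_kV\rangle_Z$ cancel in $\delta\Psi$. To bound the last term, factor $G_kV^\top-B_kT=[G_k,\ B_kT^{1/2}]\,[V,\ -T^{1/2}]^\top$ and use $VV^\top+T=\alpha P|_{\mathcal P}$. This gives
$$|G_kV^\top-B_kT|_Z^2\le\alpha\|P\|\big(|G_k|_Z^2+\langle B_k,B_kT\rangle_Z\big).$$
We have $\gamma\alpha\|P\|<1$, and $I-\gamma\mathcal T_T$ is a uniform strict contraction. Hence, for some $c>0$,
$$\delta\Psi\ge c\sum_k\big(|G_k|^2+|B_k|^2+|D_k|^2\big)-O(|U_1|\varepsilon)-o(\varepsilon^2).$$

Add the $S$ inner moves, keeping the positive term only from the first. During these moves $U_1$ changes by $o(\varepsilon)$, and the outer move does not change $\Psi$. By (14) and Young's inequality, there is $c'>0$ such that for large $t$,
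$$\Psi_{t+1}-\Psi_t\ge c'\varepsilon_t^2-O(|U_{1,t}|^2).$$
Summing from $t$ onward and using (15) gives $c'\mathcal E_t\le O(\varepsilon_t^2)+o(\mathcal E_t)$. This proves (12). □

### A.6 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Choose unit vectors $v\in\mathcal P^\perp$ and $y\in\mathbb R^n$, and put $\Pi=Q-vv^\top$. Since $m-1$ is even, there is a skew $L_*$ with $L_*^\top L_*=\Pi/(m-1)$. Let $X_*=\sqrt\sigma\,vy^\top$ and $z_*=(L_*,X_*)$. On states with $|L|=1$, define
$$\xi(L,X)=(L-QLQ,\ \Pi LX).$$
This map is a submersion at $z_*$, onto the product of $\mathfrak{so}(\mathcal P^\perp)^\perp$ and the matrices with columns in $\operatorname{range}\Pi$.

Its zeros near $z_*$ are fixed points. Indeed, such an $L$ lies in $\mathfrak{so}(\mathcal P^\perp)$ and has rank exactly $m-1$, because $m$ is odd. Its range is close to that of $\Pi$, so $\Pi LX=0$ implies $LX=0$. Expanding about the nearest zero of $\xi$ now gives, as $z\to z_*$,
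$$F(z)-z=O(|\xi(z)|),\qquad \xi(F(z))=\mathcal L\,\xi(z)+o(|\xi(z)|),$$
where $\mathcal L$ is the linear map induced by (9).

At $z_*$ we have $H=\sigma vv^\top-\alpha P$. So $\mathcal A$ preserves $\mathfrak{so}(\mathcal P^\perp)$, which contains the range of $\mathcal C_1$. On the first component, $\mathcal L$ is therefore the restriction of $\mathcal A^S$. Its eigenvalues lie in $(0,1)$, because $\sigma<\alpha\sigma_P$.

The second component has differential $R=\Pi BX_*+L_*Y$. An inner move adds $\frac{\gamma\sqrt\sigma}2Ry$ to $\Pi Bv$, so it maps $R$ to $R(I+\frac{\gamma\sigma}2yy^\top)$. The outer move adds $-sL_*^\top R$ to $Y$, so it multiplies $R$ by $1-s/(m-1)$. By (4), $\mathcal L$ has spectral radius below one.

In a suitable norm, $\xi$ thus contracts by a fixed factor in a neighborhood of $z_*$. The total displacement within that neighborhood is $O(|\xi(z_0)|)$. Every orbit that starts close enough to $z_*$ stays in the neighborhood and converges, and its limit tends to $z_*$ as $z_0\to z_*$. □

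*Proof of Corollary 1.* At each limit point $QX=0$, so $H$ vanishes on $\mathcal P^\perp$. Apply (11) with $B_1$ supported on $\mathcal P$ and the other $B_k$ zero. The columns of $B_1X$ lie in $\mathcal P$ and those of $L_kY$ lie in $\mathcal P^\perp$. The left side is therefore $|B_1X|^2$, and $\langle B_1,\mathcal T_HB_1\rangle\le0$. Hence $H$ has at most one positive eigenvalue. It has at least three zero eigenvalues, which proves the first claim.

Under the additional hypotheses, convergence is geometric. Choose $t_0$ with $s\sum_{u>t_0}\|\bar\Delta_u-\bar\Delta_\infty\|\le\frac12$. All factors $I-s\bar\Delta_u$ are invertible contractions, so $X_{t_0}$ has rank $d$. By telescoping, the product carrying $X_{t_0}$ to $X_t$ is within $\frac12$ of $(I-s\bar\Delta_\infty)^{t-t_0}$ in operator norm. The latter tends to the orthogonal projector onto $\ker\bar\Delta_\infty$. Consequently $\operatorname{rank}X_\infty\ge\dim\ker\bar\Delta_\infty$. Since $\operatorname{range}X_\infty\subseteq\mathcal P\subseteq\ker\bar\Delta_\infty$, the three spaces coincide. □

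### A.7 Proof of Theorem 2

*Step 1 (dissipation).* Let $\Pi_W$ project onto the span of the differences of rows of $W$. Its range lies in $\mathcal P$, and $\ell$ depends only on $\Pi_WX$. At $X=0$ the loss gradient of a sample depends only on its class. Residuals sum to zero in each class, so $\nabla\ell(0)=0$.

The Hessian of cross-entropy in the logits has norm at most $\frac12$, and its kernel consists of the constant vectors. Thus $\nabla\ell(X)=\mathcal H_XX$ with $\mathcal H_X=\int_0^1\nabla^2\ell(uX)\,du$, and on each bounded set
$$c\,\Pi_W\preceq\mathcal H_X\preceq\tfrac12\|W\|^2\Pi_W$$
for some $c>0$. The step-size condition gives $0\preceq s\bar\Delta+\beta\mathcal H_X\prec I$. So $|X_t|$ is nonincreasing, and
$$|X_{t+1}|^2\le|X_t|^2-\frac sK\sum_k|L_{k,t+1}X_t|^2-c\beta|\Pi_WX_t|^2 .$$
The increments of $X_t$ are again square summable. The rest of the proof of Lemma 1 applies unchanged.

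*Step 2 (an invariant cone).* Put $w=\frac12\operatorname{Tr}\Sigma_0$, so that $0\preceq\mathcal T_{\Sigma_t}\preceq w$. Split $\mathfrak{so}(d)$ into $\mathfrak{so}(\mathcal P^\perp)$ and its complement, with components $L^0$ and $L^1$. The blocks of $\mathcal A_t$ satisfy
$$\mathcal A^{00}\succeq I,\qquad \|\mathcal A^{01}\|\le\gamma w/2,\qquad 0\prec\mathcal A^{11}\preceq1+\gamma w-\gamma\alpha\sigma_P/2 .$$
If $|L^1|\le\kappa|L^0|$, then
$$|(\mathcal AL)^1|\le\Big[\frac{\gamma w}2+\kappa\Big(1+\gamma w-\frac{\gamma\alpha\sigma_P}2\Big)\Big]|L^0|\le\kappa\Big(1-\frac{\gamma w\kappa}2\Big)|L^0|\le\kappa|(\mathcal AL)^0|,$$
where the middle inequality is the second part of (6). The cone is therefore invariant, and every limiting generator has $L^0\ne0$. Eigenvectors of $\mathcal T_P$ with positive eigenvalue have $L^0=0$. Hence all $\nu_k=0$.

*Step 3 (the extra force is summable).* Now $L_k\Pi_W=O(\varepsilon)$, so $\Pi_W\bar\Delta_{t+1}X_t=O(\varepsilon_t^2)$. This gives
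$$|\Pi_WX_{t+1}|\le(1-c\beta)|\Pi_WX_t|+O(\varepsilon_t^2). \tag{16}$$
Thus $\sum_t|\nabla\ell(X_t)|<\infty$. Lemma 2 holds with this summable term added to the increments, and limit points satisfy $\Pi_WX=0$.

*Step 4 (stability and rate).* At a limit point, $L_k=QL_kQ$. In (9), the component $(I-Q)Y$ is fixed and decoupled from all the others. Cross-entropy changes only this block, replacing the identity by $I-\beta\mathcal H_0$, whose spectrum lies in $(0,1]$. The eigenvalues outside the unit disc are therefore those of (9). The Jacobian at $X=0$ is still invertible, so Appendix A.4 applies and gives (i)–(iii).

For (iv), condition (6) gives $\|\Sigma_t\|\le\operatorname{Tr}\Sigma_0\le\alpha\sigma_P/2$. In Appendix A.5, the extra force changes only $V$, which still converges. So $\varepsilon_t$ decays geometrically. By (16), so does the extra force, and hence so do the increments of $z_t$. □

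### A.8 Proof of Proposition 2

Work on $\mathcal P^\perp$ and write $\Sigma$ for $\Sigma_\perp$. The flow preserves $|L_k|=1$ and does not increase $|X|$, so it exists for all time. Put $q=\operatorname{Tr}(\bar\Delta\Sigma)$. Then $q_k\le Kq$ and $\frac d{dt}\operatorname{Tr}\Sigma=-2sq$, so $\int_0^\infty q\,dt\le\tau/(2s)$. Differentiating $\bar\Delta$ along (7) gives
$$\dot{\bar\Delta}=\frac\gamma2(\Sigma\bar\Delta+\bar\Delta\Sigma)+\frac\gamma K\sum_k\big(L_k^\top\Sigma L_k-2q_k\Delta_k\big)\succeq\frac\gamma2(\Sigma\bar\Delta+\bar\Delta\Sigma)-2\gamma Kq\,\bar\Delta. \tag{17}$$
Testing (17) on a least eigenvector shows that $\frac d{dt}\lambda_{\min}(\bar\Delta)\ge-2\gamma Kq\,\lambda_{\min}(\bar\Delta)$ for almost every $t$. Hence $\lambda_{\min}(\bar\Delta)\ge\delta_0e^{-\gamma K\tau/s}$. Since $q\ge\lambda_{\min}(\bar\Delta)\operatorname{Tr}\Sigma$, the first bound follows.

For the second bound, let $\mathcal V=-\operatorname{Tr}(\Sigma\log\bar\Delta)\ge0$. The differential of the logarithm is
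$$\mathcal D[E]=\int_0^\infty(\bar\Delta+u)^{-1}E(\bar\Delta+u)^{-1}du .$$
It preserves the semidefinite order, and $\mathcal D[\bar\Delta]=I$. In an eigenbasis of $\bar\Delta$ with eigenvalues $x_i$,
$$\operatorname{Tr}\Big(\Sigma\,\mathcal D\big[\tfrac12(\Sigma\bar\Delta+\bar\Delta\Sigma)\big]\Big)=\sum_{i,j}\Sigma_{ij}^2\,\frac{x_i+x_j}2\cdot\frac{\log x_i-\log x_j}{x_i-x_j}\ge|\Sigma|^2 .$$
Here the last quotient means $1/x_i$ when $x_i=x_j$. The inequality holds because the arithmetic mean dominates the logarithmic mean.

The motion of $\Sigma$ contributes $2s\operatorname{Tr}(\Sigma\bar\Delta\log\bar\Delta)\le0$ to $\dot{\mathcal V}$. With (17), we obtain $\dot{\mathcal V}\le-\gamma|\Sigma|^2+2\gamma Kq\operatorname{Tr}\Sigma$, that is,
$$\frac d{dt}\Big(\mathcal V+\frac{\gamma K}{2s}(\operatorname{Tr}\Sigma)^2\Big)\le-\gamma|\Sigma|^2 .$$
We have $\mathcal V(0)\le\tau\log(1/\delta_0)$ and $\frac d{dt}|\Sigma|^2=-4s\operatorname{Tr}(\bar\Delta\Sigma^2)\le0$. Integrating over $[0,t]$ proves the second bound.

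Finally, any trace-one schedule gives $\det\Sigma(t)=e^{-2st}\det\Sigma(0)$. Starting from $\Sigma(0)=\tau I/m$, the arithmetic–geometric mean inequality yields $|\Sigma(t)|^2\ge(\tau^2/m)e^{-4st/m}$. At $t=m/(4s)$, the right side equals $\tau^2/(4est)$. □
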